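\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,enumerate,hyperref}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{definition}{Definition}[section]
\newtheorem{claim}[definition]{Claim}
\newtheorem{remark}[definition]{Remark}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{corollary}[definition]{Corollary}

\newcommand\CC{\mathbb{C}}
\newcommand\QQ{\mathbb{Q}}
\newcommand\EE{\mathbb{E}}
\newcommand\PL{\mathbf{P}}
\newcommand\eps{\epsilon}
\newcommand\adc{\alpha_{\rm dc}}
\newcommand{\ket}[1]{\vert #1\rangle}

\title{The PRODSAT phase with finitely many projectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Random $k$-QSAT with Haar-distributed rank-one projectors has zero energy product states precisely up to the dimer covering threshold $\adc(k)$. We ask how much randomness in the projectors this statement needs, and draw them from a finite list that does not depend on the number of qubits. For all sufficiently large $k$, two projectors in general position already give exactly the threshold $\adc(k)$, whereas one projector never does. For every $k\geq 3$ and every finite ensemble that gives sufficiently small mass to each quadric, the threshold equals $\adc(k)$ if and only if no state of the ensemble has a one-qubit tensor factor. In particular, for fixed $k\ge3$ and large $b$, sampling the amplitudes independently and uniformly with $b$ bits extends the PRODSAT phase by $2^{-\Theta(b)}$, and rejecting the states with such a factor removes the shift entirely.
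\end{abstract}

\maketitle

\section{Introduction}

An instance of quantum $k$-satisfiability ($k$-QSAT) \cite{Bravyi} has $N$ qubits and $M$ clauses. Clause $a$ specifies $k$ qubits and a nonzero vector $\ket{\Phi^a}\in(\CC^2)^{\otimes k}$, and $\Pi_a$ is the projector onto this vector acting on those qubits. The instance is PRODSAT if the Hamiltonian $H_F=\sum_a\Pi_a$ annihilates a product state. Up to a scalar, a one-qubit state is a point of the complex projective line, which we denote by $\PL$. We identify $\ket\Phi$ with the multilinear \emph{form}
\[
f(x_1,\dots,x_k)=\langle\Phi\vert x_1\otimes\dots\otimes x_k\rangle .
\]
A zero energy product state is then a common zero $z\in\PL^N$ of $M$ forms. We call it a \emph{solution}, and we also refer to qubits as variables.

In the random model of Laumann, Moessner, Scardicchio and Sondhi \cite{LMSS}, the qubits of each clause are chosen uniformly, the vectors are Haar-distributed, and $M/N\to\alpha$. A \emph{dimer covering} matches every clause to one of its qubits, with no qubit used twice. Such coverings exist up to a threshold density $\adc(k)<1$. Laumann et al.\ \cite{LLMSS} showed that the PRODSAT phase ends at this density. Lee, Macris, Ravelomanana and Vantalon \cite[Theorem 1.1]{LMRV} gave a complete proof by different methods.

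The two halves of this theorem use randomness very differently. A dimer covering yields a solution for \emph{every} choice of projectors. Without a covering, solutions are excluded because a resultant is nonzero with probability one. This argument needs a continuous distribution. The degree of the resultant can be exponential in $N$, so the direct discretization through the Schwartz--Zippel lemma requires order $N$ bits per amplitude. It gives no information when the projectors come from a fixed finite list, as the clauses of classical $k$-SAT do. In this paper we study how far the theorem extends to that setting.

A \emph{finite ensemble} $\nu$ is a finitely supported probability distribution on nonzero $k$-qubit vectors. The formula $F_\nu(N,M)$ has $M$ independent clauses. Each consists of a vector drawn from $\nu$ and an independent, uniformly random ordered $k$-tuple of distinct qubits. With $M=\lfloor\alpha N\rfloor$, let
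\begin{align*}
\alpha^-(\nu)&=\sup\{\alpha: F_\nu(N,M)\text{ is PRODSAT w.h.p.}\},\\
\alpha^+(\nu)&=\inf\{\alpha: F_\nu(N,M)\text{ is not PRODSAT w.h.p.}\}.
\end{align*}
We say that $\nu$ \emph{has threshold} $\adc(k)$ if both numbers equal $\adc(k)$.

One projector is never enough. The binary form $f(x,\dots,x)$ has a zero $x\in\PL$, and $\ket{x}^{\otimes N}$ is then a solution at every density. For large $k$, a second projector brings the threshold all the way down to its Haar value.

\begin{theorem}[Two projectors]\label{thm:two}
There is a $k_0$ such that for every $k\geq k_0$ there is a nonzero integer polynomial $P_k$, in the amplitudes of two $k$-qubit vectors, with the following property. If $P_k(\Phi_1,\Phi_2)\neq0$, then both of these ensembles have threshold $\adc(k)$:
\begin{enumerate}[(a)]
\item the uniform distribution on $\{\Phi_1,\Phi_2\}$;
\item the vector $\Phi_1$ with each of its qubits flipped, $\ket0\leftrightarrow\ket1$, independently with probability $1/2$.
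\end{enumerate}
\end{theorem}

The hypothesis holds for almost all pairs, and for some pairs with integer amplitudes. Ensemble (b) uses exactly the randomness of classical random $k$-SAT, which is the excluded case $\Phi_1=\ket{0\dots0}$.

Our second theorem covers every $k\ge3$. Call $\nu$ \emph{$\eta$-spread} if every nonzero complex quadratic form in the amplitudes vanishes with $\nu$-probability at most $\eta$. Let
\[
p(\nu)=\max_{j\in[k],\ x\in\PL}\ \nu\{f: f\text{ vanishes identically when }x_j=x\}.
\]
Thus $p(\nu)>0$ if and only if some vector in the support has a one-qubit tensor factor.

\begin{theorem}[Dichotomy]\label{thm:dich}
For every $k\geq3$ there are $\eta(k),C(k)>0$ such that the following hold for all finite ensembles $\nu$.
\begin{enumerate}[(a)]
\item If $p(\nu)=0$ and $\nu$ is $\eta(k)$-spread, then $\nu$ has threshold $\adc(k)$.
\item If $p(\nu)>0$, then $\alpha^-(\nu)\geq\adc(k)+(p(\nu)/2)^{C(k)}$.
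\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor}
Fix $k\geq3$.
\begin{enumerate}[(a)]
\item For $q\geq 4^k/\eta(k)$, the uniform distribution on the vectors $\sum_{j=0}^{2^k-1}t^{2^j}\ket j$, $t=2,\dots,q+1$, has threshold $\adc(k)$.
\item There are $\tau_0,C>0$, depending only on $k$, with the following property. Let $\nu$ be obtained by drawing the amplitudes independently from a finitely supported law on $\CC$ whose largest atom has mass $\tau\leq\tau_0$, and rejecting the zero vector. Then
\[
\adc(k)+\tau^{C}\leq\alpha^-(\nu)\leq\alpha^+(\nu)\leq\adc(k)+C\tau .
\]
If the vectors with a one-qubit factor are rejected as well, the resulting ensemble has threshold $\adc(k)$.
\end{enumerate}
\end{corollary}

\begin{remark}
By Theorem \ref{thm:two} and Corollary \ref{cor}(a), the number of projectors needed to obtain the threshold $\adc(k)$ is bounded by an absolute constant over all $k\geq3$. We do not prove that two suffice for $3\leq k<k_0$, and we have not tried to optimize $k_0$ or $\eta(k)$.
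\end{remark}

The closest earlier work that we know of concerns $k=2$. De Beaudrap \cite{dB} studied discrete distributions of product projectors, and Potirniche, Laumann and Sondhi \cite{PLS} mixed classical and Haar clauses. For larger $k$, finite lists of projectors appear in worst-case complexity \cite{RMN}, while the recent threshold bound of \cite{Rav} again assumes a continuous distribution. For sparse random \emph{linear} systems, the asymptotic rank is known not to depend on the distribution of the nonzero coefficients \cite{ACGM,CEGHR}. Theorem \ref{thm:dich} can be read as a nonlinear counterpart of that result, together with an obstruction to it.

Section \ref{sec:strategy} reduces the theorems to four propositions. Section \ref{sec:alg} shows that a solution beyond $\adc(k)$ must put a positive fraction of the qubits in boundedly many states. It adapts the component counting behind bounds on zero patterns of polynomials \cite{Heintz,RBG}. Sections \ref{sec:ent} and \ref{sec:inc} exclude such solutions by a weighted first moment bound and an incidence theorem of Solymosi and Tardos \cite{ST}. The use of incidence bounds to improve on Schwartz--Zippel follows Elekes and Szab\'o \cite{ES}. Section \ref{sec:conv} proves the lower bound.

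Throughout, w.h.p.\ means with probability tending to one as $N\to\infty$, with $k$, $\nu$ and all other parameters fixed. Logarithms are natural unless a base is shown.

\section{Strategy of analysis and main results}\label{sec:strategy}

We use two known results.

\begin{theorem}[\cite{LLMSS}]\label{thm:dimer}
A system of multilinear forms with a dimer covering has a solution, whatever its coefficients.
\end{theorem}

The forms may have different arities. Indeed, once the unmatched variables are fixed, this is the multihomogeneous B\'ezout theorem, and the B\'ezout number is the number of dimer coverings.

\begin{theorem}[\cite{BLS,FP,FM}]\label{thm:match}
For $k\geq3$ one has $1/2<\adc(k)<1$. For $\alpha<\adc(k)$ a dimer covering exists w.h.p. For $\alpha>\adc(k)$ there is a $c>0$ such that w.h.p.\ every matching of clauses to their variables misses at least $cN$ clauses.
\end{theorem}

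Together they give $\alpha^-(\nu)\geq\adc(k)$ for every $\nu$.

In Sections \ref{sec:alg}--\ref{sec:inc} and the appendix we draw the $k$ indices of a clause independently. When $M=O(N)$, the probability that no clause repeats an index is bounded away from zero. Hence every w.h.p.\ statement transfers to the original model. The following standard expansion properties are proved in Appendix \ref{app}.

\begin{lemma}\label{lem:exp}
Let $k\geq3$ and $M\leq2N$.
\begin{enumerate}[(a)]
\item There is a $u_0=u_0(k)\in(0,1/2)$ such that w.h.p., for any $m\leq u_0N$ clauses and any three positions in each, the chosen positions carry at least $3m/2$ distinct variables.
\item For each $\gamma>0$ there is a $\beta(\gamma)>0$, depending also on $k$, such that w.h.p.\ every set of at most $\beta(\gamma)N$ variables meets fewer than $\gamma N$ clauses.
\item If $k$ is large and $M\leq N$, then w.h.p., for every nonempty set $W$ of at most $0.9N$ variables, fewer than $|W|/10$ clauses have $0.95k$ or more positions in $W$.
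\end{enumerate}
\end{lemma}

\subsection{First step: reduction to finitely many states}

Values $(x_j)_{j\in J}$ placed at a set of positions $J\subseteq[k]$ \emph{kill} a form $f$ if $f$ then vanishes for all values at the other positions. We call $J$ a \emph{minimal killing set} if, in addition, no proper subfamily of these values kills $f$. Such a set is nonempty, and it has at least two elements when $p(\nu)=0$. We will often use the following observation:
\begin{equation}\label{eq:unique}
\text{in a minimal killing set, each value is determined by $f$, $J$ and the other values.}
\end{equation}
Indeed, if two different values at position $j$ both worked, then by linearity the values on $J\setminus\{j\}$ would kill $f$.

A \emph{partial assignment} is a map $\zeta:U\to\PL$ with $U\subseteq[N]$. It kills a clause if the values it places on that clause kill its form. The \emph{pattern} of a tuple $(v_1,\dots,v_\rho)\in\PL^\rho$ records which placements of these values kill which forms in the support of $\nu$. For bounded $\rho$, the number of patterns is bounded independently of $N$. The labeled level sets of $\zeta$ and the pattern of its values determine the killed clauses and their minimal killing sets.

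\begin{definition}
A finite ensemble $\nu$ is \emph{rigid} if, for all $r$ and $\eps>0$, w.h.p.\ every partial assignment $\zeta:U\to\PL$ with at most $r$ distinct values kills fewer than $|U|+\eps N$ clauses of $F_\nu(N,N)$.
\end{definition}

\begin{proposition}\label{prop:red}
For $k\ge3$, every rigid ensemble has threshold $\adc(k)$.
\end{proposition}

\subsection{Second step: rigidity and its failure}

Rigidity is a statement about finitely many classical constraint satisfaction problems for each $r$. The difficulty is that a fixed ensemble must handle arbitrarily large $r$.

\begin{proposition}\label{prop:spread}
For $k\geq3$ there is an $\eta(k)>0$ such that every $\eta(k)$-spread finite ensemble with $p(\nu)=0$ is rigid.
\end{proposition}

\begin{proposition}\label{prop:two}
For all large $k$ there is a nonzero integer polynomial $P_k$ such that both ensembles of Theorem \ref{thm:two} are rigid whenever $P_k(\Phi_1,\Phi_2)\neq0$.
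\end{proposition}

\begin{proposition}\label{prop:conv}
Let $k\geq3$ and $p=p(\nu)>0$. For some $\eps\geq(p/2)^{C(k)}$, the formula of density $\adc(k)+\eps$ is PRODSAT w.h.p.
\end{proposition}

Theorem \ref{thm:two} follows from Propositions \ref{prop:red} and \ref{prop:two}. Theorem \ref{thm:dich} follows from Propositions \ref{prop:red}, \ref{prop:spread} and \ref{prop:conv}.

\begin{proof}[Proof of Corollary \ref{cor}]
(a) The sums $2^i+2^j$ with $i\leq j$ are distinct. A nonzero quadratic form therefore restricts to a nonzero polynomial in $t$ with at most $4^k$ terms. By Descartes' rule of signs, applied to its real or imaginary part, this polynomial has fewer than $4^k$ positive roots. So the ensemble is $4^k/q$-spread. A one-qubit factor would force a $2\times2$ minor of amplitudes to vanish. Each such minor equals $t^{c}-t^{c'}$ with $c\neq c'$, so $p(\nu)=0$.

(b) Before any rejection, the Schwartz--Zippel lemma shows that each quadric has probability at most $2\tau$. Zero and the vectors with a one-qubit factor lie on a union of $k$ quadrics. Rejecting them gives a $2\tau/(1-2k\tau)$-spread ensemble $\nu'$ with $p(\nu')=0$, which has threshold $\adc(k)$ for small $\tau$. W.h.p.\ a fraction at least $1-2k\tau-o(1)$ of the clauses of a $\nu$-formula have no one-qubit factor, and they form a $\nu'$-formula. Hence $\alpha^+(\nu)\leq\adc(k)/(1-2k\tau)$.

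For the lower bound it suffices to show $p(\nu)\geq\tau^{2^k}$ when $\tau\le1/2$. If a largest atom is nonzero, consider the event that all amplitudes equal it. Otherwise consider the event that the amplitudes with first bit $1$ vanish and the amplitude of $\ket{0\dots0}$ does not. Each event has probability at least $\tau^{2^k}$ and prescribes a factor on the first qubit.
\end{proof}

\section{Algebraic argument}\label{sec:alg}

We need B\'ezout's inequality in the following form \cite{Heintz}. Let $Z\subseteq\CC^n$ be an irreducible variety, and let $g$ be a polynomial of degree at most $k$ that does not vanish identically on $Z$. Then the irreducible components of $Z\cap\{g=0\}$ have dimension $\dim Z-1$, and their degrees sum to at most $k\deg Z$.

\begin{lemma}\label{lem:red}
Let $\nu$ be any finite ensemble, $M\leq N$ and $\eps>0$. There is an $r$ such that the following holds w.h.p. For every solution $z$ there is a set $U$ on which $z$ takes at most $r$ values, such that all but at most $\eps N$ of the clauses not killed by $z|_U$ can be matched to distinct variables outside $U$.
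\end{lemma}

\begin{proof}
Let $s=\lceil1/\beta(\eps/2)\rceil$. Choose integers $1=r_0<r_1<\dots<r_s=r$ with
\begin{equation}\label{eq:scales}
4k(r_l+2)\,(k2^k/r_{l+1})^{\eps/3}\leq1/2\qquad(0\le l<s).
\end{equation}
For given $N$ there are finitely many formulas. Fix an offending solution for each formula that violates the conclusion, and choose an affine coordinate on $\PL$ in which all these solutions are finite. It is then enough to consider $z\in\CC^N$. We also assume the event of Lemma \ref{lem:exp}(b) for $\gamma=\eps/2$.

\emph{Choice of a scale.} The frequency of variable $i$ is the fraction of variables with value $z_i$. For some $l<s$, the set $Y$ of variables with frequency in $(1/r_{l+1},1/r_l]$ has at most $N/s$ elements. Let $U$ be the set of variables with frequency above $1/r_l$. On $U$, the solution takes $\rho<r_l$ values.

Suppose that the required matching does not exist. By the defect form of Hall's theorem, some set of unkilled clauses outnumbers its variables outside $U$ by more than $\eps N$. Delete from it the clauses that meet $Y$. This leaves a set $S$ of unkilled clauses whose set $W$ of variables outside $U$ satisfies
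\[
|S|\geq|W|+\eps N/2 .
\]
No value is taken more than $N/r_{l+1}$ times on $W$.

Record the labeled level sets of $z|_U$, the pattern of its values, the set $W$, and the index set $S\subseteq[M]$. For each $l$ there are $O((r_l+2)^N2^N)$ records. We fix one and bound the probability that it arises.

\emph{One point.} Introduce one coordinate for each level set in $U$ and one for each variable in $W$. This gives $n=\rho+|W|\leq N$ coordinates. Call $y\in\CC^n$ \emph{admissible} if its first $\rho$ coordinates have the recorded pattern and no number occurs more than $N/r_{l+1}$ times among the others. Call a clause \emph{live} if its variables lie in $U\cup W$ and it is not killed according to the record. A live clause defines a polynomial of degree at most $k$ on $\CC^n$. For a fixed admissible $y$,
\begin{equation}\label{eq:onepoint}
\mathbb P(\text{a random clause is live and vanishes at }y)\leq k2^k/r_{l+1}.
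\end{equation}
To see this, take a minimal killing set $J$ of such a clause at $y$. Since the clause is live, some position $j\in J$ carries a variable of $W$. There are at most $k2^k$ pairs $(J,j)$. Given the form and the other indices, \eqref{eq:unique} leaves at most $N/r_{l+1}$ choices for the index at $j$.

\emph{All points.} The solution gives an admissible point $y$ at which all clauses of $S$ vanish. Start with $Z=\CC^n$ and go through $S$ in increasing order. Whenever the current polynomial does not vanish identically on $Z$, intersect $Z$ with its zero set and replace $Z$ by an irreducible component through $y$. The set $S_0$ of clauses at which this happens has at most $n$ elements, because the dimension drops each time. All clauses of $S$ vanish on the final $Z$, and $|S\setminus S_0|\geq\eps N/2-r\geq\eps N/3$ for large $N$.

Now fix the index set $S_0$, in one of at most $2^N$ ways, and reveal only its clauses. By B\'ezout's inequality, successively taking components of proper intersections with their zero sets produces at most $k^{|S_0|}\leq k^N$ varieties. In each of these that contains an admissible point, select one such point. If the record arises with this $S_0$, then all clauses of $S\setminus S_0$ are live and vanish at one of the selected points. These clauses are independent of the selected points. By \eqref{eq:onepoint}, the record arises with probability at most
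\[
2^Nk^N(k2^k/r_{l+1})^{\eps N/3}.
\]
Summing over records and over $l$ gives $O(2^{-N})$, by \eqref{eq:scales}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:red}]
By monotonicity it suffices to exclude solutions for $\adc(k)<\alpha<1$. Take $c$ from Theorem \ref{thm:match} and put $\eps=c/3$. Suppose that $z$ is a solution, and take $U$ from Lemma \ref{lem:red}.

Any set $K$ of clauses killed by $z|_U$ is also killed by $z|_{U'}$, where $U'$ consists of the variables of $U$ occurring in $K$. Rigidity gives $|K|<|U'|+\eps N$. By Hall's theorem, all but at most $\eps N$ of the killed clauses can be matched into $U$. Combining this with the matching of Lemma \ref{lem:red}, we miss at most $2\eps N<cN$ clauses. W.h.p.\ this is impossible.
\end{proof}

\section{Entropic argument}\label{sec:ent}

In this section and the next, $M=N$. A \emph{tight configuration} consists of a partial assignment $\zeta:U\to\PL$, a set $K$ of killed clauses, a minimal killing set $J_a$ for each $a\in K$, and a bijection $K\to U$ sending each $a$ to a variable at a position in $J_a$.

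\begin{lemma}\label{lem:tight}
Suppose that, for all $r$ and $\beta>0$, w.h.p.\ there is no tight configuration with at most $r$ values and $|U|\geq\beta N$. Then $\nu$ is rigid.
\end{lemma}

\begin{proof}
Let $\zeta$ kill at least $|U|+\eps N$ clauses. Choose a minimal killing set for each, and join the clause to the variables at these positions. Take a maximum matching of this bipartite graph. Let $U'$ be the set of variables reachable by alternating paths from unmatched clauses. Every variable of $U'$ is matched, and all neighbors of its partner lie in $U'$. So $\zeta|_{U'}$ and these partners form a tight configuration. At least $\eps N$ clauses are unmatched, and all of them meet $U'$. Lemma \ref{lem:exp}(b) gives $|U'|>\beta(\eps)N$.
\end{proof}

Given $\zeta$, put $u=|U|/N$ and $\mu(x)=|\zeta^{-1}(x)|/N$. The \emph{height} of a value $x$, and of each variable taking it, is $\log(1/\mu(x))$. For a clause $a$ with a minimal killing set $J$, let $h(a,J)$ be the largest height at the positions of $J$. For a random clause and a fixed $J$,
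\begin{equation}\label{eq:basic}
\EE\bigl[\mathbf 1\{J\text{ is a minimal killing set of }a\}\,e^{h(a,J)}\bigr]\leq k\,u^{|J|-1}.
\end{equation}
Indeed, $e^{h(a,J)}\leq\sum_{j\in J}1/\mu(x_j)$. In the $j$th term, \eqref{eq:unique} allows at most one value $x_j$, whose probability cancels $1/\mu(x_j)$. The other positions of $J$ contribute at most $u^{|J|-1}$.

Thus each clause pays for the entropy of its matched variable, up to a constant. To beat that constant we charge an extra amount $L\geq0$ to a rare class of clauses. A \emph{marking} is a rule that declares a pair $(a,J)$ marked or not, according to $J$ and the heights at its positions. Define
\[
\Lambda=\frac1u\,\EE\sum_{J}\exp\bigl(h(a,J)+L\,\mathbf 1\{(a,J)\text{ is marked}\}\bigr),
\]
where the sum is over the minimal killing sets of a random clause $a$.

For a tight configuration, let $U_t$ be the set of variables of height at most $t$, and let $K_t=\{a\in K:h(a,J_a)\leq t\}$. Let $K^*$ be the set of $a\in K$ for which $(a,J_a)$ is marked. The bijection maps $K_t$ into $U_t$, so $|K_t|\leq|U_t|$ for all $t$.

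\begin{lemma}\label{lem:moment}
Fix $r$, $\beta>0$ and $L$. For each list of level set sizes, prescribe at most $r$ markings. W.h.p.\ every tight configuration with at most $r$ values and $|U|\geq\beta N$ satisfies, for each of its prescribed markings,
\begin{equation}\label{eq:main}
\int_0^\infty\bigl(|U_t|-|K_t|\bigr)\,dt+L|K^*|<|U|\,(3+\log\Lambda).
\end{equation}
\end{lemma}

\begin{proof}
Let $H$ be the sum of the heights of the variables in $U$. Since $|K|=|U|$, the integral equals $\sum_{a\in K}h(a,J_a)-H$.

Fix $\zeta$ and a marking. We may assume $\Lambda>0$, since otherwise no clause can be killed. Sum $\exp(\sum_{a\in K}h(a,J_a)+L|K^*|)$ over all sets $K$ of $|U|$ clauses and all choices of their minimal killing sets. The expectation of this sum is
\[
\binom N{|U|}(\Lambda u)^{|U|}\leq(e\Lambda)^{|U|}.
\]
By Markov's inequality, \eqref{eq:main} fails for this $\zeta$ with probability at most $e^{-H-2|U|}$.

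This event depends on $\zeta$ only through its labeled level sets and its pattern. Level sets of sizes $n_1,\dots,n_\rho$ can be chosen in at most $\prod_i(eN/n_i)^{n_i}=e^{H+|U|}$ ways. There are $O(N^r)$ choices of sizes, pattern and marking. The total probability is $O(N^re^{-\beta N})$.
\end{proof}

\section{Incidence argument}\label{sec:inc}

For a nonsingular $2\times2$ matrix $G$, the zero set of $x^{\mathsf T}Gy$ in $\PL^2$ is the graph of a M\"obius transformation, which determines $G$ up to a scalar. If $G$ is singular and nonzero, the zero set has at most $2|B|$ points in any grid $B^2$. A M\"obius transformation is \emph{$s$-rich} on $B$ if its graph has at least $s$ points in $B^2$. In this section $C$ denotes absolute constants.

\begin{theorem}[Solymosi--Tardos \cite{ST}]\label{thm:ST}
If $B\subset\PL$ has $n$ points and $s\geq3$, then at most $Cn^6/s^5$ M\"obius transformations are $s$-rich on $B$.
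\end{theorem}

\subsection{Spread ensembles}

\begin{lemma}\label{lem:spread}
Let $\nu$ be $\eta$-spread with $\eta\leq1/27$. Let $|J|\geq3$, and let $B\subset\PL$ have $n$ points. The expected number of $x\in B^J$ for which $J$ is a minimal killing set of $f\sim\nu$ is at most $C\eta^{1/6}n^{|J|-1}$.
\end{lemma}

\begin{proof}
Fix values from $B$ at all but three positions of $J$, and arbitrary values outside $J$. This turns $f$ into a trilinear form $g$. The map $f\mapsto g$ is linear and onto, so every nonzero linear or quadratic form in the coefficients of $g$ vanishes with probability at most $\eta$. The triples in $B^3$ that complete a minimal killing set are zeros of $g$, and by \eqref{eq:unique} there are never more than $n^2$ of them. We must bound their expected number by $C\eta^{1/6}n^2$.

If $n\leq\eta^{-1/2}$, the expectation is at most $\eta n^3\leq\eta^{1/2}n^2$. Otherwise put $s=\eta^{1/6}n\geq3$, and write
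\[
g(x,y,z)=x^{\mathsf T}G_zy,\qquad G_z=z_0G_0+z_1G_1 .
\]
Except with probability $2\eta$, the matrices $G_0,G_1$ are linearly independent and $\det G_0\neq0$. In that case the $G_z$, $z\in B$, are nonzero and pairwise non-proportional, and at most two of them are singular. The singular ones contribute at most $4n$ zeros. Those whose transformation is not $s$-rich contribute at most $sn$.

A fixed nonzero matrix $G$ lies in the span of $G_0,G_1$ with probability at most $\eta$. Indeed, some $3\times3$ minor of the $3\times4$ array with rows $G,G_0,G_1$ is a nonzero quadratic form in $g$. By Theorem \ref{thm:ST}, the rich transformations therefore contribute at most $\eta\cdot Cn^6s^{-5}\cdot n$ zeros in expectation. Altogether the expectation is at most
\[
2\eta n^2+4n+sn+C\eta n^7s^{-5}=O(\eta^{1/6}n^2).\qedhere
\]
\end{proof}

For $|J|=2$, the right side of \eqref{eq:basic} improves to $2\eta u$. To see this, fix one of the two values, say $x$. If some second value completes a killing set, the $2\times2^{k-2}$ coefficient matrix of $f(x,\cdot\,,\dots)$ has rank at most one. Since $k\geq3$, this makes a fixed $2\times2$ minor vanish, which has probability at most $\eta$.

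\begin{proof}[Proof of Proposition \ref{prop:spread}]
Choose $u_1>0$ with $u_1\leq\beta(u_0)$ and $k2^ku_1\leq e^{-4}$. Then choose $L$ with $Lu_1/3\geq3+\log(2k2^k)$. Finally take $\eta$ small in terms of $k$ and $L$. None of these choices depends on $r$ or $\beta$. By Lemmas \ref{lem:tight} and \ref{lem:moment}, it suffices to show that, on the events of Lemma \ref{lem:exp}, every nonempty tight configuration violates \eqref{eq:main}. All killing sets have at least two elements, because $p(\nu)=0$.

If $u\leq u_1$, mark nothing. Then $\Lambda\leq k^2\eta+k2^ku_1\leq e^{-3}$. The left side of \eqref{eq:main} is nonnegative, so \eqref{eq:main} fails.

If $u>u_1$, let $t_0$ be the least $t$ with $|U_t|>u_1N$. Mark $(a,J)$ if $|J|=2$, or if all heights on $J$ lie in $[t_0,t_0+L]$. At most $ue^{t_0+L}$ values have height in this interval, and each has $\mu\leq e^{-t_0}$. By Lemma \ref{lem:spread}, the marked pairs with a given $J$ of size $d\geq3$ contribute to $u\Lambda$ at most
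\[
e^{t_0+2L}\cdot C\eta^{1/6}(ue^{t_0+L})^{d-1}e^{-dt_0}\leq C\eta^{1/6}e^{(k+1)L}u .
\]
Therefore
\[
\Lambda\leq k2^k+k^2\eta e^L+C2^k\eta^{1/6}e^{(k+1)L}\leq2k2^k .
\]

Let $t\in[t_0,t_0+L]$. Every $a\in K_t\setminus K^*$ has $|J_a|\geq3$ and contains a variable of height below $t_0$. There are at most $u_1N$ such variables, so $|K_t\setminus K^*|<u_0N$ by Lemma \ref{lem:exp}(b). Lemma \ref{lem:exp}(a), applied to three positions of each $J_a$, now gives $|K_t\setminus K^*|\leq\frac23|U_t|$. The left side of \eqref{eq:main} is thus at least
\[
\int_{t_0}^{t_0+L}\bigl(|U_t|-|K_t\setminus K^*|\bigr)\,dt\geq\frac{Lu_1N}3\geq|U|(3+\log\Lambda).\qedhere
\]
\end{proof}

\subsection{Two projectors}

An ensemble of two vectors is far from spread. We replace that hypothesis by general position and large arity. Let $k$ be large, and put
\[
R=\exp(k^{1/3}),\qquad L=k^{1/4},\qquad\ell=\lceil\log_2k\rceil+4 .
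\]
The \emph{tensor} of $x\in\PL^k$ is $x_1\otimes\dots\otimes x_k$, defined up to a scalar.

\begin{lemma}\label{lem:generic}
There is a nonzero integer polynomial $P_k$ such that, if $P_k(\Phi_1,\Phi_2)\neq0$, both ensembles of Theorem \ref{thm:two} have the following properties.
\begin{enumerate}
\item[(G1)] For every $x\in\PL^k$, a form $f\sim\nu$ vanishes at a uniformly random rearrangement of $x$ with probability at most $1/2$.
\item[(G2)] For $f$ in the support and $A\subset\PL$ with $|A|\leq R$, the tensors of the zeros of $f$ in $A^k$ span a space of dimension at most $|A|$.
\item[(G3)] For $f$ in the support, fix any values at any $k-\ell$ positions. Write the remaining form as $x^{\mathsf T}G(w)y$, with $x,y\in\PL$ and $w\in\PL^{\ell-2}$. Then every nontrivial linear combination of the four entries of $G(w)$ is a nonzero irreducible form.
\end{enumerate}
\end{lemma}

\begin{proof}
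Suppose first that the coefficients of the two forms $f_1,f_2$ are algebraically independent over $\QQ$. If their coefficient vector lies on a variety of codimension $d$, defined over a field of transcendence degree $s$, then $d\leq s$. Bit flips only permute coefficients, so this principle applies to every form in either support.

In (G2), a span of dimension $d$ imposes $d$ independent linear equations on $f$. They are defined over a field of transcendence degree at most $|A|$. Hence $d\leq|A|$.

In (G3), the linear combination is the image of $f$ under a linear map onto a space of dimension $D=2^{\ell-2}\geq4k$. This map is defined over a field of transcendence degree at most $k-\ell+4\leq k$. A reducible multilinear form is a product of forms in two disjoint sets of qubits. Such products, together with zero, form a variety over $\QQ$ of dimension at most $D/2+1$. Its codimension is at least $2k-1>k$, so the combination does not lie on it.

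For (G1) in ensemble (a), let $x$ have $s$ distinct coordinates. Let $O$ be the set of its rearrangements, and let $d$ be the dimension spanned by their tensors. We have $d\geq s$. This is clear for $s=1$. For $s>1$, in a suitable affine coordinate the tensors project onto the vectors $(1,x_{\sigma(1)},\dots,x_{\sigma(k)})$. Their differences span a space of dimension $k-1$, so $d\geq k$.

Let $O_i$ be the set of zeros of $f_i$ in $O$, and let $d_i$ be the dimension spanned by its tensors. The principle gives $d_1+d_2\leq s\leq d$. Fix $d$ points of $O$ with independent tensors, and apply one uniformly random permutation of positions to all of them. Each image is uniform on $O$. The tensors stay independent, so at most $d_i$ images lie in $O_i$. Hence $|O_i|/|O|\leq d_i/d$, and the probability in (G1) is at most $(d_1+d_2)/2d\leq1/2$.

For (G1) in ensemble (b), fix a rearrangement of $x$, and let $s$ count its coordinates that are not fixed by the bit flip. The other coordinates are the rational points $\ket0\pm\ket1$. The $2^s$ images under flips are equally likely and have independent tensors, defined over a field of transcendence degree at most $s$. So at most $s\leq2^s/2$ of them are zeros of $f_1$.

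Finally, each property is a first-order statement about the amplitudes over $\CC$, with rational coefficients. By quantifier elimination, the pairs for which one fails, or for which a vector is zero, form a finite union of sets given by equations and inequations over $\QQ$. None of these sets contains an algebraically independent point. Each nonempty one therefore satisfies a nontrivial equation, and we take $P_k$ to be the product of these equations, with denominators cleared.
\end{proof}

From now on assume (G1)--(G3). The next two lemmas treat few values and many values, respectively.

\begin{lemma}\label{lem:few}
W.h.p.\ no $z\in\PL^N$ with at most $R$ distinct values satisfies $0.7N$ or more clauses.
\end{lemma}

\begin{proof}
We take a union bound over level sets and the boundedly many patterns. Let $1-\theta$ be the largest frequency of a value of $z$. The values $X_1,\dots,X_k$ seen by a random clause are independent and identically distributed.

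Suppose that $\theta\leq k^{-1/2}$. There are at most $(e\sqrt kR)^{N/\sqrt k}\leq e^{0.01N}$ partitions into level sets of this kind. By (G1), each clause is satisfied with probability at most $1/2$. By Hoeffding's inequality, $0.7N$ clauses are satisfied with probability at most $e^{-0.08N}$.

Suppose that $\theta>k^{-1/2}$. Let $m$ count the $j\leq k/2$ with $X_{2j-1}\neq X_{2j}$. Swapping within these pairs gives $2^m$ equally likely points with independent tensors. By (G2), at most $R$ of them are zeros of a given form. Each pair is unequal with probability at least $\theta$, so a clause is satisfied with probability at most
\[
R\,\EE\,2^{-m}\leq R(1-\theta/2)^{\lfloor k/2\rfloor}\leq Re^{-\sqrt k/5}.
\]
The union bound is $O\bigl(R^N2^N(Re^{-\sqrt k/5})^{0.7N}\bigr)=o(1)$.
\end{proof}

\begin{lemma}\label{lem:many}
If $B\subset\PL$ has $n$ points, a form $x^{\mathsf T}G(w)y$ as in (G3) has at most $C\ell^2n^{\ell-7/6}$ zeros in $B^\ell$.
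\end{lemma}

\begin{proof}
Choose an affine coordinate in which $B$ is finite. By (G3), two linearly independent combinations of the entries of $G(w)$ are coprime polynomials of degree at most $\ell$. Their common zeros form a variety of dimension at most $\ell-4$ and degree at most $\ell^2$. A variety of dimension $d$ and degree $D$ has at most $Dn^d$ points in a grid of side $n$ \cite{HS}. Hence $G(w)$ is a multiple of any fixed matrix for at most $\ell^2n^{\ell-4}$ points $w\in B^{\ell-2}$. Also, $\det G(w)$ is a nonzero polynomial by unique factorization, so it vanishes for at most $2\ell n^{\ell-3}$ such points.

The points with $G(w)=0$ contribute at most $\ell^2n^{\ell-2}$ zeros, and the other singular ones at most $4\ell n^{\ell-2}$. Put $s=3n^{5/6}$. The transformations that are not $s$-rich contribute at most $sn^{\ell-2}$. By Theorem \ref{thm:ST}, the rich ones contribute at most $Cn^6s^{-5}\cdot\ell^2n^{\ell-4}\cdot n$. Each of the four terms is $O(\ell^2n^{\ell-7/6})$.
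\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:two}]
Fill the positions outside a killing set $J$ with $\ket0$ and $\ket1$ in all ways. This gives $2^{k-|J|}$ zeros with independent tensors, using at most $k+2$ values. By (G2),
\begin{equation}\label{eq:omit}
k-|J|\leq\log_2(k+2).
\end{equation}
In particular only $\exp(O(\log^2k))$ sets $J$ can occur.

Assume the events of Lemmas \ref{lem:exp}(c) and \ref{lem:few}. As before, we show that every nonempty tight configuration violates \eqref{eq:main}. By \eqref{eq:omit}, each clause of $K$ has at least $0.95k$ positions in $U$. So $|K|=|U|>0.9N$.

Let $t_1$ be the least $t$ with $|K_t|\geq0.7N$. At most $e^{t_1}$ values have height at most $t_1$. Extending $\zeta|_{U_{t_1}}$ by a constant gives an assignment that satisfies $K_{t_1}$. Lemma \ref{lem:few} then forces $e^{t_1}+1>R$, so $t_1\geq k^{1/3}-1$.

Mark $(a,J)$ if $h(a,J)\leq t_1$ and at least $\ell$ positions of $J$ have height above $t_1-L$. Since $t_1$ is the height of a value, this is one of at most $r$ markings determined by the level set sizes.

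To estimate $\Lambda$, fix $J$ and the $\ell$ positions. Condition on the form and on the other indices, and put arbitrary values outside $J$. The $\ell$ remaining values must be a zero of a form as in (G3). They must also lie in a set of at most $e^{t_1}$ values, each with $\mu\leq e^{L-t_1}$. By Lemma \ref{lem:many}, the contribution to $u\Lambda$ is at most
\[
e^{t_1+L}\cdot C\ell^2e^{(\ell-7/6)t_1}e^{\ell(L-t_1)}=C\ell^2e^{(\ell+1)L-t_1/6}\leq1
\]
for large $k$. There are $\exp(O(\log^2k))$ choices of $J$ and of the $\ell$ positions. Using \eqref{eq:basic} for unmarked pairs, we conclude that the right side of \eqref{eq:main} is at most $CN\log^2k$.

It remains to show that the left side is at least $0.1LN=0.1k^{1/4}N$. Let $W=U_{t_1-L}$. If $|W|\geq0.8N$, then $|U_t|-|K_t|\geq0.1N$ for all $t\in[t_1-L,t_1)$, and the integral suffices. If $|W|<0.8N$, Lemma \ref{lem:exp}(c) shows that at least $0.6N$ clauses of $K_{t_1}$ have more than $0.05k$ positions outside $W$. By \eqref{eq:omit}, at least $\ell$ of these positions belong to $J_a$. These clauses are marked, so $L|K^*|\geq0.6LN$.
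\end{proof}

\section{Converse statement}\label{sec:conv}

We prove Proposition \ref{prop:conv}, working in the original model with distinct indices. The idea is that a qubit which satisfies many clauses on its own is worth more than one dimer.

Relabel the positions so that $p=p(\nu)$ is attained at position $1$, by the value $x_0$. Call a clause \emph{factored} if $x_1=x_0$ kills its form, and call its first variable its \emph{head}. With a constant $C_1=C_1(k)\geq1$ specified below, set
\[
D=\lceil4u_0^{1-k}\rceil,\qquad \pi_0=\frac{e^{-2}(p/2)^D}{D!},\qquad\sigma=\frac{\pi_0}{2C_1D},\qquad\eps=\frac{\sigma\pi_0}3 .
\]
Then $\eps\geq(p/2)^{C(k)}$ for a suitable $C(k)$. Let $\alpha=\adc(k)+\eps\in[1/2,2]$.

Let $V=\{1,\dots,\lfloor\sigma N\rfloor\}$. Let $S_0$ consist of the variables of $V$ that head at least $D$ factored clauses. For each of them, call the first $D$ such clauses \emph{designated}. The number of factored clauses with a given head is asymptotically Poisson with mean $\alpha p$, and these numbers are asymptotically independent for two heads. By Chebyshev's inequality, w.h.p.
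\begin{equation}\label{eq:S0}
|S_0|\geq\tfrac34\sigma\pi_0N>2\eps N .
\end{equation}

Call two distinct variables \emph{close} if they lie in one clause or in two intersecting clauses. Let $S$ consist of the variables of $S_0$ that are close to no other variable of $V$. The number of clauses and intersecting pairs of clauses that contain two variables of $V$ has mean $O_k(\sigma^2N)$ and variance $O(N)$. For a suitable $C_1$ we therefore have $|S_0\setminus S|\leq C_1\sigma^2N$ w.h.p., and so
\begin{equation}\label{eq:S}
D\,|S_0\setminus S|\leq|S_0| .
\end{equation}

\begin{claim}\label{claim}
W.h.p.\ every set $W\supseteq S_0$ of at least $u_0N$ variables contains at most $|W|-2|S_0|$ undesignated clauses.
\end{claim}

\begin{proof}
Reveal all forms, all heads, and all undesignated clauses. If a violating set $W$ exists, fix one. The unrevealed variables of the $D|S_0|$ designated clauses are still uniform, independently for each clause. Each of these clauses lies in $W$ with probability at least $u_0^{k-1}-o(1)$. Hence w.h.p.\ at least $3|S_0|$ of them do. By \eqref{eq:S0}, the set $W$ then contains more than $|W|+2\eps N$ clauses.

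W.h.p.\ no set has this property. Indeed, the first $\lfloor(\adc(k)-\eps/2)N\rfloor$ clauses have a dimer covering, and at most $2\eps N$ clauses remain.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:conv}]
Give the variables of $S$ the value $x_0$, which satisfies their designated clauses. By Theorem \ref{thm:dimer}, it suffices to match the remaining clauses to variables outside $S$. We verify Hall's condition. Let $K$ be a set of remaining clauses, and let $V(K)$ be its set of variables.

Suppose that $|K|\leq u_0N$. For each variable of $S\cap V(K)$, choose a clause of $K$ containing it. These clauses are pairwise disjoint, so $|S\cap V(K)|\leq|V(K)|/3$. Lemma \ref{lem:exp}(a) gives $|V(K)\setminus S|\geq\frac23|V(K)|\geq|K|$.

Suppose that $|K|>u_0N$. The same lemma, applied to $\lfloor u_0N\rfloor$ of these clauses, gives $|V(K)|\geq u_0N$. Put $W=V(K)\cup S_0$. By Claim \ref{claim} and \eqref{eq:S},
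\[
|K|\leq|W|-2|S_0|+D|S_0\setminus S|\leq|W|-|S_0|\leq|V(K)\setminus S| .\qedhere
\]
\end{proof}

\section{Conclusion}

The equality of the PRODSAT and dimer covering thresholds does not require continuous randomness. For large $k$ it holds with two fixed projectors, which is the least possible number. On the other hand, for every $k\geq3$ it fails for each finite ensemble in which a one-qubit factor has positive probability, however closely that ensemble approximates the Haar measure.

Two questions remain. The first is whether two projectors in general position suffice for every $k\geq3$. By Proposition \ref{prop:red}, it would be enough to prove rigidity. The second concerns entangled zero energy states, which our arguments do not address: do the ensembles of Theorem \ref{thm:two} also reproduce the SAT--UNSAT transition of the Haar ensemble?

\appendix

\section{Expansion of the factor graph}\label{app}

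\begin{proof}[Proof of Lemma \ref{lem:exp}]
(a) Put $v=\lfloor3m/2\rfloor$. A violation with $m$ clauses has probability at most
\[
\binom{2N}{m}k^{3m}\binom Nv\Bigl(\frac vN\Bigr)^{3m}\leq\bigl(C_k\sqrt{m/N}\bigr)^m ,
\]
where $C_k$ depends only on $k$. The sum over $1\leq m\leq u_0N$ is $o(1)$ if $C_k\sqrt{u_0}\leq1/2$.

(b) A clause meets a given set of at most $\beta N$ variables with probability at most $k\beta$. A violation therefore has probability at most $2^N2^{2N}(k\beta)^{\gamma N}$, which is $o(1)$ for small $\beta$.

(c) Let $|W|=v=wN$ with $w\leq0.9$. By the Chernoff bound, a clause has at least $0.95k$ positions in $W$ with probability at most $w^{ck}$, for an absolute constant $c>0$. Put $m=\lceil v/10\rceil$. For large $k$, a violation with $|W|=v$ has probability at most
\[
\binom Nv\binom Nm w^{ckm}\leq\bigl((e/w)^{10}(10e/w)\,w^{ck}\bigr)^m\leq w^{ckv/20}.
\]
The sum over $1\leq v\leq0.9N$ is $o(1)$.
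\end{proof}

\end{document}
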